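# Treewidth thresholds for exactness of iterated lift-and-project relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wainwright and Jordan showed that for a system of linear inequalities in $n$ binary variables with treewidth $t$, the Sherali-Adams and Lasserre relaxations of order $t+1$ are exact. We determine how far the order can be lowered if the relaxation is applied repeatedly, with a projection after each round. For Sherali-Adams, two rounds of order $t$ suffice, whereas every order $1\le k\le t-1$ needs $\Theta(\log n)$ rounds in the worst case. For Lasserre with $t\ge2$, four rounds of order $t-1$ suffice, whereas every order $1\le k\le t-2$ needs $\Theta(\log n)$ rounds. The implied constants depend on $t$. In particular, treewidth does not bound the Lovász-Schrijver rank. For $t\ge3$, we show that the worst-case rank of both the linear and the semidefinite Lovász-Schrijver operator is $(t-1)\log_2 n$, up to an additive $O(t\log t)$.

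**Keywords:** Integer programming; lift-and-project; semidefinite relaxation; rank lower bounds; treewidth.

## 1 Introduction

Given a polytope $K\subseteq[0,1]^n$, lift-and-project methods approximate the convex hull $P$ of its integer points by constraining higher-order moments. They can be strengthened in two ways. The hierarchies of Sherali and Adams [16] and Lasserre [11] raise the *order* of the moments and project once. The procedure of Lovász and Schrijver [15] fixes the order and performs many *rounds* of lifting and projecting. One round of Sherali-Adams at order $k$ is at least as strong as $k$ rounds at order one [12].

For sparse systems, the first approach is governed by treewidth. Wainwright and Jordan [17] proved that order $t+1$ is exact for linear systems of treewidth $t$, whatever the number of variables. Bienstock and Ozbay [3] obtained related results for packing problems. For a single round this order is optimal, because there are polytopes in dimension $t+1$ that require it [6, 10, 12]. These examples say little about iteration, since $t+1$ rounds of order one dispose of them. Treewidth-based lower bounds on extension complexity [1, 7] also leave the question open, since at fixed treewidth $P$ has an extended formulation of linear size.

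Many rank lower bounds are known for iterated operators, for instance on Tseitin and random formulas [5], on lifted formulas [8], and on stable set polytopes [2]. These bounds grow polynomially with the number of variables, and so, as we will see, the instances must have polynomially large treewidth.

In this paper, we ask whether repetition can replace order at bounded treewidth. Our main contribution is to locate the exact order at which it stops doing so. A bounded number of rounds saves one order for Sherali-Adams and, when $t\ge2$, two orders for Lasserre. Every further saving costs logarithmically many rounds. For the Lovász-Schrijver operators, which are mentioned in [17] but not covered by its theorem, we also find the leading constant for every $t\ge3$.

## 2 Iterated relaxations

### 2.1 Notation and set-up

We identify functions on $\{0,1\}^n$ with multilinear polynomials. A *partial assignment* $\sigma$ gives 0-1 values to $|\sigma|$ variables. We write $1_\sigma$ for its indicator, and $\sigma(\xi)$ for the vector $\xi$ overwritten by $\sigma$. A *literal* is $x_i$ or $1-x_i$. A *clause* is the inequality saying that a sum of literals is at least one.

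A *moment functional* is a linear functional $\Lambda$ on functions of $\{0,1\}^n$ with $\Lambda(1)=1$. Its *mean* is $\Lambda(x)=(\Lambda(x_1),\dots,\Lambda(x_n))$.

### 2.2 The operators

Let $K\subseteq[0,1]^n$ be compact and convex, let $k\ge1$, and let $g$ range over the affine functions that are non-negative on $K$. The Sherali-Adams relaxation $S_k(K)$ consists of the means of the moment functionals with
$$\Lambda(1_\sigma g)\ge0\qquad(|\sigma|\le k).$$
The Lasserre relaxation $L_k(K)$ is defined instead by
$$\Lambda(f^2)\ge0\quad(\deg f\le k+1),\qquad \Lambda(f^2g)\ge0\quad(\deg f\le k).$$
For linear systems these are the relaxations of [17], with the same indexing. When $\Lambda(w)>0$, the conditions $\Lambda(wg)\ge0$ say that the reweighted mean $\Lambda(wx)/\Lambda(w)$ lies in $K$.

The Lovász-Schrijver operator $N$ is $S_1$. Its semidefinite version $N_+$ also requires $\Lambda(f^2)\ge0$ for affine $f$. Thus $L_k(K)\subseteq S_k(K)\subseteq N(K)$ and $N_+(K)\subseteq N(K)$.

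Each of these operators $\Gamma$ is monotone and returns a compact convex set between $P$ and $K$. The *$\Gamma$-rank* of $K$ is the least $r$ with $\Gamma^r(K)=P$. We use three standard consequences of the definitions.

* **(P1)** If $a$ is a 0-1 vector and $\{a\}\times K'\subseteq K$, then $\{a\}\times\Gamma^r(K')\subseteq\Gamma^r(K)$.
* **(P2)** For any set $U$ of at most $kr$ variables, each point of $S_k^r(K)$ is a convex combination of points of $K$ that are integral on $U$.
* **(P3)** The operator $N$ commutes with intersection with a face of the cube. A coordinate projection of $N(K)$ lies in $N$ of the projection of $K$.

## 3 Tree decompositions and junction trees

The *canonical hypergraph* of a linear system has the supports of its inequalities as hyperedges. A *tree decomposition* is a tree of sets of variables, called *bags*, in which every hyperedge lies in a bag and the bags containing any given variable form a non-empty subtree. The system has *treewidth* at most $t$ if the bags can be chosen of size at most $t+1$.

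If there are at least $t+1$ variables, the decomposition can be made *smooth*: all bags have size $t+1$, and adjacent bags share $t$ variables [4]. By (P1), adding unconstrained variables cannot lower the rank, so we may assume smoothness in proving upper bounds.

We use the junction tree theorem [13] in the following form. If probability distributions on the bags agree on the intersections of adjacent bags, then they are the marginals of a distribution on $\{0,1\}^n$.

## 4 Rank based on treewidth

### 4.1 Statement of results

Let $R(\Gamma;t,n)$ be the largest $\Gamma$-rank of a linear system with at most $n$ variables and treewidth at most $t$.

**Theorem 1.** *Fix $t\ge1$. The following hold, with implied constants depending on $t$.*

*(a) $R(S_t;t,n)=2$ for $n>t$, and $R(S_k;t,n)=\Theta(\log n)$ for $1\le k\le t-1$.*

*(b) If $t\ge2$, then $R(L_{t-1};t,n)\le4$, and $R(L_k;t,n)=\Theta(\log n)$ for $1\le k\le t-2$.*

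*(c) If $t\ge2$, then $R(N_+;t,n)=\Theta(\log n)$.*

*The logarithmic lower bounds hold for systems of clauses with $P=\emptyset$.*

**Theorem 2.** *For $t\ge3$, $n\ge2$ and $\Gamma\in\{N,N_+\}$,*
$$(t-1)\log_2n-O(t\log t)\ \le\ R(\Gamma;t,n)\ \le\ (t-1)\log_2n+t+1,$$
*where the implied constant is absolute.*

**Remarks:**

(a) Since $N=S_1$, the Lovász-Schrijver rank is at most two at treewidth one. It is unbounded from treewidth two onwards.

(b) A polynomial constraint can be replaced by the clauses that exclude its violating patterns. This changes neither $P$ nor the bound on the treewidth, so the results apply to this linear form of the polynomial systems in [17].

We prove the upper bounds in this section and the lower bounds in Section 5.

### 4.2 Proof of the constant bounds in Theorem 1

Call a pattern $p\in\{0,1\}^B$ on a bag $B$ *forbidden* if it violates an inequality supported in $B$. Given $\Lambda$, write $\mu(p)=\Lambda(1_p)$.

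**Sherali-Adams.** Let $\Lambda$ witness a point of $S_t(K')$, where $K'=S_t(K)$. On each bag, $\mu$ is a probability distribution. Suppose that $\mu(p)>0$ for a forbidden $p$, and let $\sigma$ be $p$ with one variable $x_i$ omitted. The point $\Lambda(1_\sigma x)/\Lambda(1_\sigma)\in K'$ agrees with $\sigma$, and its $i$th coordinate is not $1-p_i$. By (P2), some point of $K$ agrees with $p$, which is impossible. The junction tree theorem now gives $\Lambda(x)\in P$.

One round is not always enough. Laurent [12] gives a polytope in dimension $t+1$ with $P=\emptyset$ and $S_t(K)\ne\emptyset$ (see also [17, Section 5.2]).

**Lasserre.** Let $K'=L_{t-1}^3(K)$. Since $3(t-1)\ge t+1$, property (P2) shows that the projection of $K'$ on any bag lies in the convex hull of the allowed patterns. Let $\Lambda$ witness a point of $L_{t-1}(K')$, and fix a bag. The weights $\mu$ may now be negative, but they satisfy three inequalities.

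(i) *If $p\ne p'$, then $\mu(p)+\mu(p')\ge0$.* One of $1_p\pm1_{p'}$ has degree at most $t$, and its square is $1_p+1_{p'}$.

(ii) *If $p$ is forbidden and $p'$ is at Hamming distance $d\ge2$ from it, then $\mu(p')\ge(d-1)\mu(p)$.* Let $s(x)$ be the distance from $p$ on the bag, and let $\sigma$ be the common part of $p$ and $p'$. Take $g=s-1$ and $f=1_\sigma\prod_{j=2}^{d-1}(s-j)$. Then $\deg f\le t-1$ and
$$f^2g=(d-1)\,((d-2)!)^2\,\big(1_{p'}-(d-1)1_p\big).$$

(iii) *If $p,p'$ are both forbidden and their distance $d$ is odd, then $\mu(p)+\mu(p')\le0$.* For $d\ge3$, add the two instances of (ii). For $d=1$, let $\sigma$ be their common part. Take $g$ to be the distance from $\sigma$ minus one, and $f$ the indicator of $\sigma$ with one variable omitted. Then $f^2g=-1_\sigma$.

Choose a forbidden $p$ if there is one, and otherwise a minimizer $p$ of $\mu$. Put
$$\tilde\mu(p')=\mu(p')-(-1)^{\operatorname{dist}(p,p')}\mu(p).$$
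At odd distance from $p$, this is non-negative by (i), and it vanishes on forbidden patterns by (iii). At even distance we have $\mu(p')\ge\mu(p)$. For forbidden $p$, this follows from (ii) if $\mu(p)\ge0$ and from (i) otherwise. By symmetry, equality holds when $p'$ is also forbidden.

Thus $\tilde\mu$ is non-negative and supported on allowed patterns. It has the same marginals as $\mu$ on every proper subset of the bag. The junction tree theorem, applied to the distributions $\tilde\mu$, gives $\Lambda(x)\in P$. □

### 4.3 Proof of the logarithmic upper bounds

It suffices to treat $N$ with $t\ge3$. We use two reductions.

* If every way of fixing some $j$ given variables leaves rank at most $r$, then the rank is at most $r+j$. This follows from (P2) and (P3).
* If the system is a union of subsystems, each sharing at most one variable with the union of the earlier ones, then its rank is at most the largest of their ranks. This follows from (P3) and the junction tree theorem, because the law of a binary variable is determined by its mean.

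The second reduction is analogous to the clique cutset rule in [14]. Together they give the recursion that defines 2-treedepth [9].

Let $\varphi(m)$ be the largest rank with at most $m+1$ variables. For $m\le t$ we have $\varphi(m)\le t+1$. For $m>t$, take a centroid bag $B$ of a smooth decomposition. After deleting $B$, each component of the hypergraph has at most $m/2$ variables, and all but the two largest have at most $m/3$.

Each component has at most $t$ neighbours in $B$. Hence there are distinct $u,w\in B$ such that neither of the two largest components is adjacent to both. Fixing the $t-1$ variables of $B\setminus\{u,w\}$ splits off these two components. In the remaining subsystem, fixing $u$ splits off all the others. Therefore
$$\varphi(m)\le\max\{t-1+\varphi(m/2),\ t+\varphi(m/3)\}.$$
Since $t\le(t-1)\log_23$, induction gives $\varphi(m)\le(t-1)\log_2m+t+1$ for $m\ge1$. □

## 5 Extremal examples

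### 5.1 A branching system: the lower bounds in Theorem 1

Fix $t\ge2$. Here and in Appendix A, the letters $c$ and $C$ denote positive constants that depend only on $t$.

Take a complete binary tree of height $h\ge1$. Each node $\alpha$ has *plain* variables $x^\alpha_1,\dots,x^\alpha_t$. An internal node also has a *switch* $v^\alpha$, and its two children have the respective *heads*
$$(v^\alpha,\,x^\alpha_1,\,x^\alpha_3,\dots,x^\alpha_t)\qquad\text{and}\qquad(1-v^\alpha,\,x^\alpha_2,\,x^\alpha_3,\dots,x^\alpha_t).$$
For a non-root node $\beta$, write its head followed by $x^\beta_1,\dots,x^\beta_t$. The *windows* of $\beta$ are the $t+1$ runs of $t$ consecutive literals in this list. The root has one window, formed by its plain variables. A window is *active* if all its literals equal 1.

The polytope $K_h$ is defined by the following clauses:

1. The plain variables of the root equal 1.
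2. An active window that is not last in its list forces the next literal to equal 1.
3. The last window of a leaf is not active.

The runs of $t+1$ literals and the sets $\{x^\alpha_1,\dots,x^\alpha_t,v^\alpha\}$ form a tree decomposition, so the treewidth is at most $t$. If the last window of an internal node is active, then so are all windows of one child. Hence $P=\emptyset$. On the other hand, $K_1\ne\emptyset$: set the plain variables of the root to 1 and all other variables to $1/2$.

Call an assignment $\xi$ *idle* if no window is active, and let $\|\cdot\|$ be the $L^2$ norm for the uniform distribution on idle assignments. A variable is *loose* in an idle $\xi$ if flipping it leaves $\xi$ idle. Let $E(i,a)$ be the event that $i$ is loose and $\xi_i=a$. The *interior* of a node consists of its switch and the variables of its proper descendants.

The following lemma is proved in Appendix A.

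**Lemma 1 (Idle assignments).**

*(a) Let $\sigma$ be a partial assignment and $U$ a set of further variables, with $|\sigma|+|U|\le t$. Suppose that no extension of $\sigma$ to $U$ sets all literals of a window to 1. Then $\sigma$ extends to a partial assignment $\omega$ of at most $C$ variables, none in $U$, such that for every idle $\xi$, the vector $\omega(\xi)$ is idle and remains so under any change on $U$. If $\sigma$ and $U$ lie in the interior of a node, then $\omega$ lies in its subtree.*

*(b) If $\deg f\le t-1$, then $\|f\circ\pi\|\le C(|\pi|+1)^{t-1}\|f\|$ for every partial assignment $\pi$.*

*(c) If $\deg f\le t-2$, then $\|f\|^2\le C\sum_{b=1}^{t-1}\|f1_{E(i_b,a_b)}\|^2$ for any distinct variables $i_b$ and any values $a_b$.*

Since $K_h$ has fewer than $(t+1)2^{h+1}$ variables, the lower bounds in Theorem 1 follow from the next statement.

**Proposition 1.** *Let $\Gamma$ be $S_{t-1}$, or $L_{t-2}$ with $t\ge3$, or $N_+$ with $t=2$. There is $D=D(t)$ such that $\Gamma^r(K_h)\ne\emptyset$ implies $\Gamma^{r+1}(K_{h+D})\ne\emptyset$.*

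*Proof.* Take $D>2t$ large, and pick $y\in\Gamma^r(K_h)$. In the tree of height $h+D$, call the nodes at depth $D$ *exits* and those at depth $D-t$ *gates*. A variable is *deep* if it lies in the interior of a gate.

Call a point of $K_{h+D}$ *admissible* if it equals $y$ on the subtree of some exit and is integral elsewhere. By (P1), the convex hull $Q$ of the admissible points lies in $\Gamma^r(K_{h+D})$. It therefore suffices to show that $\Gamma(Q)\ne\emptyset$.

**Step 1: A random path that low-degree polynomials cannot locate.** For an exit $j$, define a partial assignment $\pi_j$ as follows. It sets the plain variables of all proper ancestors of $j$ to 1, and turns their switches towards $j$. It also sets $x_1^\beta=0$ for $\beta=j$ and for every sibling $\beta$ of a node on the path to $j$. If $\xi$ is idle, the active windows of $\pi_j(\xi)$ are exactly the windows of the proper ancestors and the head of $j$.

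Let $J$ be a uniform exit, let $\xi$ be an independent uniform idle assignment, and put $X=\pi_J(\xi)$. We claim that for every gate $\gamma$ and every $f$ of degree at most $t-1$,
$$\mathbb E\big[f(X)^2\,1\{J\text{ is below }\gamma\}\big]\le\delta\,\mathbb E f(X)^2,\qquad\delta:=CD^{2t}2^{-D}.\tag{1}$$

Fix an exit $j$. For a proper ancestor $\alpha$, let $\alpha'$ be its child towards $j$. The *zone* of $\alpha$ consists of $v^\alpha$, $x_1^{\alpha'}$ and the variables in the subtree of the other child. These zones are pairwise disjoint. If the path to an exit $j'$ leaves the path to $j$ at $\alpha$, then every value that $\pi_{j'}$ prescribes outside this zone is also prescribed by $\pi_j$. Moreover, $\pi_{j'}$ prescribes nothing in lower zones.

For $b=0,\dots,t-1$, choose an exit $j_b$ whose path leaves at depth $b$. For $I\subseteq\{0,\dots,t-1\}$, obtain $\pi^I$ from $\pi_j$ by imposing the values of $\pi_{j_b}$ in the $b$th zone for each $b\in I$. Every monomial of $f$ misses one of these $t$ zones, so
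$$\sum_I(-1)^{|I|}f\circ\pi^I=0.$$
If $b=\min I$, then $\pi^I$ extends $\pi_{j_b}$. Applying Lemma 1(b) to $f\circ\pi_{j_b}$ and $\pi^I$, we obtain
$$\|f\circ\pi_j\|^2\le CD^{2t}\sum_b\|f\circ\pi_{j_b}\|^2.$$
The candidates for $j_b$ form a fraction at least $2^{-t}$ of all exits. We may thus choose $j_b$ with $\|f\circ\pi_{j_b}\|^2\le2^t\,\mathbb Ef(X)^2$. Multiplying by $2^{-D}$ and summing over the $2^t$ exits below $\gamma$ proves (1).

**Step 2: Rerouting.** Given an exit $J'$ and an idle $\xi'$, let $Y$ be $\pi_{J'}(\xi')$ with the subtree of $J'$ replaced by $y$. This point is admissible.

Let $T$ be a set of at most $t-1$ variables. We can choose $(J',\xi')$ as a function of $(J,\xi)$ so that $Y$ agrees with $X$ on $T$, and everywhere outside the interior of the gate above $J$. Indeed, one of the $t$ zones between that gate and $J$ misses $T$. Let $J'$ be an exit in this zone. Apply Lemma 1(a) with $U=\emptyset$ to the values of $X$ on the part of $T$ in the interior of the gate, and put $\xi'=\omega(\xi)$.

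**Step 3: Correcting the mean.** Consider a law for $(J,\xi)$ under which each gate lies above $J$ with probability at most $\delta$. Let $Y$ be built as in Step 2 from an exit below the same gate as $J$, and suppose it agrees with $X$ outside the interior of that gate. Suppose that a vector $m$ satisfies, for each $i$, one of the following:

* $m_i=\mathbb EY_i$; or
* $i$ is deep, $|m_i-\mathbb EY_i|\le2\delta$, and both $E(i,0)$ and $E(i,1)$ have probability at least $c$.

We claim that $m\in Q$ when $D$ is large.

Colour the variables with $t+1$ colours so that no bag repeats a colour. Consider the deep variables of one colour that are loose in $\xi$ and lie below gates other than that of $J$. On the windows containing them, $Y$ agrees with $\xi$, except that a plain variable may have been set to 0. Flipping any set of these variables therefore activates no window, and leaves $Y$ admissible.

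Now choose the colour uniformly at random. Each coordinate of the second kind is available for a flip in either direction with probability at least $(c-\delta)/(t+1)\ge2\delta$. Flipping with suitable probabilities makes the mean exactly $m$.

**Step 4: The operator $L_{t-2}$.** Take $\Lambda(f)=\mathbb Ef(X)$, which is non-negative on all squares. Let $\deg f\le t-2$. If $\Lambda(f^2)=0$, there is nothing to check. Otherwise reweight the law of $(J,\xi)$ by $f(X)^2$, and let $m$ be the new mean of $X$.

Apply Lemma 1(c) to each $f\circ\pi_j$ and average over $j$. It follows that under the new law, at most $t-2$ variables $i$ have $\Pr[E(i,a)]<c$ for some $a$. Use Step 2 with these variables as $T$. Then $m_i=\mathbb EY_i$ if $i\in T$ or $i$ is not deep. For all other $i$, inequality (1) gives $|m_i-\mathbb EY_i|\le\delta$. By Step 3, $m\in Q$. Hence $\Lambda(x)\in L_{t-2}(Q)$.

**Step 5: The operator $S_{t-1}$.** For a window $W$, let $1_W$ indicate that it is active. Let $\Delta_W(f)$ be the coefficient in $f$ of the product of the variables of $W$, signed so that $\Delta_W(1_W)=1$. Define
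$$\Lambda(f)=\mathbb Ef(X)-2^{-D}\sum_{W\text{ head of an exit}}\Delta_W(f).$$
Call a window *upper* if its node has depth less than $D$, and *lower* otherwise. Distinct windows have distinct sets of variables. Therefore
$$\Lambda(1_W)=\mathbb E\,1_W(X)\ \text{ for upper }W,\qquad\Lambda(1_W)=0\ \text{ for lower }W.\tag{2}$$

It suffices to consider $|\sigma|=t-1$. Then $\Lambda(1_\sigma)=\Pr[\sigma]$, the probability that $X$ extends $\sigma$. The correction affects $\Lambda(1_\sigma x_i)$ only if $i$ and the variables of $\sigma$ make up the head of an exit. These variables are then deep, and Lemma 1(a) gives $\Pr[\sigma]\ge c$.

We may thus assume $\Pr[\sigma]>0$, and we condition on $\sigma$. The vector $m=\Lambda(1_\sigma x)/\Pr[\sigma]$ differs from the conditional mean of $X$ only on deep coordinates outside $\sigma$, and there by at most $C2^{-D}\le\delta$. We must show that $m\in Q$.

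Let $\mathcal W$ be the set of windows in which $\sigma$ sets $t-1$ literals to 1. Call the remaining variable of such a window *critical*. We choose $Y$ in one of two ways.

* *Suppose $\mathcal W$ has no upper window.* Use Step 2 with $T$ the variables of $\sigma$. No window in the subtree of $J'$ belongs to $\mathcal W$. Otherwise, since $\sigma$ misses the chosen zone, it would set $t-1$ plain variables of the parent of $J'$ to 1, and the last window of that parent would be in $\mathcal W$.
* *Suppose $\mathcal W$ has an upper window.* Then $\sigma$ involves only variables of that window. The heads of $J$ and its sibling share only $t-2$ plain variables, so one of these heads is not in $\mathcal W$. Take that exit as $J'$, with $\xi'=\xi$. Again no window in the subtree of $J'$ is in $\mathcal W$, and $Y$ agrees with $X$ on all upper windows.

In both cases $Y$ extends $\sigma$. Each upper window of $\mathcal W$ is active in $Y$ exactly when it is active in $X$, and each lower window of $\mathcal W$ is inactive in $Y$. Given $\sigma$, the remaining literal of $W\in\mathcal W$ equals $1_W$. By (2), $m_i=\mathbb EY_i$ for every critical $i$.

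Let $i$ be deep, non-critical and outside $\sigma$. Lemma 1(a) applies with $U=\{i\}$. Given $J$, the conditioning fixes only some coordinates of $\xi$, to values prescribed by $\sigma$. Overwriting by $\omega$ and $x_i=a$ preserves these values, is at most $C$-to-one, and lands in $E(i,a)$. Hence $\Pr[E(i,a)\mid\sigma]\ge c$. Inequality (1) with $f=1_\sigma$ supplies the remaining hypotheses of Step 3, so $m\in Q$.

**Step 6: The operator $N_+$ for $t=2$.** It remains to check that the functional of Step 5 is non-negative on $f^2$ for affine $f=f_0+\sum f_ix_i$. The correction is at most $2^{1-D}\sum_{i\text{ deep}}f_i^2$ in absolute value.

Take the colour class with the largest share of this sum, and condition on $J$ and on $\xi$ outside that class. The loose variables of the class are then independent fair bits. Each deep variable is loose, and below a gate other than that of $J$, with probability at least $c$. Hence $\mathbb Ef(X)^2\ge c\sum_{i\text{ deep}}f_i^2$, which dominates the correction for large $D$. □

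### 5.2 A parity chain: the lower bound in Theorem 2

Let $t\ge3$ and $\theta_i=(-1)^{\lfloor i/t\rfloor}$. For $1\le i\le n-t$, require
$$x_{i+t}=x_i\quad\text{unless}\quad(-1)^{x_{i+1}+\dots+x_{i+t-1}}=\theta_i.\tag{3}$$
Let $K$ be defined by the clauses that exclude the violating patterns. Its treewidth is at most $t$.

With $\chi_i=(-1)^{x_i+\dots+x_{i+t-1}}$, every solution satisfies $\chi_{i+1}-\chi_i=2\theta_i(x_i-x_{i+t})$. Summing over $i$ shows that a solution whose first $t$ and last $t$ entries vanish satisfies
$$\sum_j\theta_jx_j=0.\tag{4}$$
We show that $N_+$ is slow to derive this equation.

Every partial assignment $\rho$ below fixes these $2t$ entries to zero and has a non-empty set $Z(\rho)$ of solutions extending it. Let $\bar x(\rho)$ be the barycentre of $Z(\rho)$, and let $V(\rho)$ be the span of the differences of its points. Define the linear space
$$W_r(\rho)=\{d:\ \bar x(\rho)\pm\varepsilon d\in N_+^r(K)\text{ for some }\varepsilon>0\}\ \supseteq\ V(\rho).$$

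Put $G=10t^2$. A position is *quiet* if no variable within distance $G$ of it is fixed. Given a 0-1 vector $z$ extending $\rho$, let $\rho_i$ be $\rho$ together with $x_i=z_i$. Write $e_j$ for the $j$th unit vector.

The following lemma is proved in Appendix B. Part (a) is a variant of a perturbation argument of Au and Tunçel [2, Lemma 13].

**Lemma 2 (Perturbation and transport).**

*(a) Suppose that $Z(\rho_i)\ne\emptyset$ and $z-\bar x(\rho_i)\in W_r(\rho_i)$ for every $i$. Then $\bar x(\rho)+\varepsilon(z-\bar x(\rho))\in N_+^{r+1}(K)$ for small $\varepsilon>0$.*

*(b) Let $j<j'$ be consecutive quiet positions. If at most $t-2$ variables between them are fixed, all to the same value, then $\theta_je_j-\theta_{j'}e_{j'}\in V(\rho)$.*

*(c) Suppose that within distance $4G$ of $j$ no variable is fixed and $x\in Z(\rho)$ vanishes. Let $z=x+e_j$ and $|i-j|\le G$. Then $Z(\rho_i)\ne\emptyset$ and $z-\bar x(\rho_i)\in V(\rho_i)+\mathbb Re_{i+G+1}$.*

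Call an interval $[p,q]$ *sound* if its endpoints are quiet, its fixed variables are all zero, and at most $t-2$ of them lie between any two consecutive quiet positions. Define $\ell(0)=0$ and
$$\ell(m)=2^{1/(t-1)}\ell(m-1)+40Gm.$$
Summing the recursion gives $\ell(m)=O(t^4\,2^{m/(t-1)})$.

**Proposition 2.** *If $[p,q]$ is sound, contains $s$ fixed variables, and has $q-p\ge\ell(s+r)$, then $e_j\in W_r(\rho)$ for every quiet $j\in[p,q]$.*

To deduce the lower bound, fix only the $2t$ end variables and take the interval of all quiet positions. The proposition gives a point of $N_+^r(K)$ that vanishes at both ends and violates (4), provided that $\ell(r)\le n-2G-2t-1$. Thus the rank is at least $(t-1)\log_2n-O(t\log t)$.

*Proof.* Let $r=0$. On any $t+1$ consecutive positions containing a quiet $j$, both constant patterns occur in $Z(\rho)$, by the splicing property in Appendix B. One of them is at distance at least two from any given excluded pattern. So every inequality involving $x_j$ is slack at $\bar x(\rho)$.

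Assume the statement for $r$. Let $m=s+r+1$, suppose $q-p\ge\ell(m)$, and put $H=10Gm$. Every subinterval of length $H$ contains positions $j$ and $j+t$ that are more than $4G$ from $p$, from $q$ and from all fixed variables. We choose such a pair as follows.

* **Case A:** the left half of $[p,q]$ has at least $t-2$ fixed variables. Take the pair within distance $H$ to the right of the midpoint.
* **Case B:** otherwise. Take the pair within distance $H$ of $p$.

By splicing, some $x\in Z(\rho)$ vanishes on $[p,q]$. We verify the hypothesis of Lemma 2(a) for $z=x+e_j$.

Given $i$, let $j^*=j$ if $|i-j|>G$, and $j^*=i+G+1$ otherwise. Then $j^*$ is quiet for $\rho_i$, and $z-\bar x(\rho_i)\in V(\rho_i)+\mathbb Re_{j^*}$. In the first situation this holds because $x\in Z(\rho_i)$, and in the second by Lemma 2(c).

By induction and the definition of $\ell$, it is enough to find an interval that contains $j^*$, is sound for $\rho_i$, and has one of these forms:

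1. length $q-p$, with at most $s+1$ fixed variables;
2. length at least $q-p-2H$, with at most $s$ fixed variables;
3. length at least $(q-p)/2-2H$, with at most $s+1-(t-1)$ fixed variables.

If $[p,q]$ remains sound, it has form 1. Otherwise there are three possibilities. Note that consecutive quiet positions in $[p,q]$ are at most $H$ apart.

*Suppose $i=j$.* Take $[j^*,q]$. It has form 3 in Case A and form 2 in Case B.

*Suppose $i$ is within $G$ of an endpoint.* Move that endpoint inward, by at most $H$, to the first quiet position. The new interval excludes $i$ and has form 2.

*Suppose $i$ creates a group of at least $t-1$ fixed variables between consecutive quiet positions.* Cut out the group and keep the side containing $j$. This side has form 3 if the group is to the left of $j$, or if we are in Case A. In Case B, the left half now has at most $t-2$ fixed variables. The group therefore reaches beyond the midpoint, and the side again has form 3.

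Lemma 2(a) now shows that $z-\bar x(\rho)$ is a feasible direction of $N_+^{r+1}(K)$ at $\bar x(\rho)$. The feasible directions form a convex cone containing $V(\rho)$, so $e_j$ is feasible. The same argument shows that $e_{j+t}$ is feasible. By Lemma 2(b), $e_j+e_{j+t}\in V(\rho)$, so $e_j\in W_{r+1}(\rho)$. Lemma 2(b) extends this to every quiet position in $[p,q]$. □

## 6 Conclusion

For linear systems of treewidth $t\ge2$, the least order that is exact after a bounded number of rounds is $t$ for Sherali-Adams and $t-1$ for Lasserre. At smaller positive orders, the number of rounds given by recursive branching on separators is optimal up to a factor depending on $t$. For the Lovász-Schrijver operators and $t\ge3$, it is optimal up to an additive term. We have not determined the leading constants for the other operators, or for Lovász-Schrijver at treewidth two.

## A Proof of Lemma 1

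(a) Let $U_0$ consist of $U$ and the variables of $\sigma$. Form $U_1$ by taking the variables of all windows that meet $U_0$, and then adding $x^\alpha_1,\dots,x^\alpha_t$ for every switch $v^\alpha$ obtained. Then $|U_1|\le C$, and $U_1$ lies in the stated subtree.

Set the plain variables of $U_1\setminus U_0$ to 0. For a switch $v^\alpha\in U_1\setminus U_0$, call one of its two heads *threatened* if all its plain variables lie in $U_0$ and none is set to 0 by $\sigma$. If both were threatened, an extension of $\sigma$ to $U$ would activate the last window of $\alpha$. So we can set $v^\alpha$ to make the threatened head, if there is one, inactive. This defines $\omega$.

Whatever the values on $U$, every window that meets $U_0$ or contains a switch of $U_1$ is now inactive. Either it has a plain variable set to 0, or it is a head disabled by its switch, or it lies in $U_0$ and is inactive by hypothesis. In all other windows we have only set plain variables to 0.

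(b) Let $\partial_Uf$ be the iterated partial derivative in the variables of $U$. Let $M_s(m)$ be the maximum of $\|(\partial_Uf)\circ\pi\|$ over $|U|=s$ and $|\pi|\le m$. Then $M_t=0$.

For $s\le t-1$, take $\omega$ from (a) with $\sigma$ empty. The function $(\partial_Uf)\circ\omega$ is a signed sum of $2^s$ functions $f\circ\omega'$. Each $\omega'$ maps idle assignments to idle assignments and is at most $C$-to-one. Thus $\|(\partial_Uf)\circ\omega\|\le C\|f\|$.

Now pass from $\pi$ to $\omega$ one variable at a time. A step at a variable of $U$ leaves $\partial_Uf$ unchanged. A step at $l\notin U$ changes it by at most $|\partial_{U\cup\{l\}}f|$, evaluated at the intermediate assignment. Hence
$$M_s(m)\le C\|f\|+(m+C)M_{s+1}(m+C),$$
which gives the bound on $M_0$.

(c) Fix $i$ and $a$. Repeat the proof of (b), using only partial assignments that set $x_i=a$ and sets $U$ that avoid $i$. Now $M_{t-1}=0$. For $s\le t-2$, apply (a) to $U\cup\{i\}$ and add $x_i=a$ to $\omega$. Every $\omega'$ then maps into $E(i,a)$. It follows that $\|f\circ\pi\|\le C\|f1_{E(i,a)}\|$ whenever $|\pi|\le t$ and $\pi$ sets $x_i=a$.

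For $I\subseteq\{1,\dots,t-1\}$, let $\pi_I$ set $x_{i_b}=a_b$ for $b\in I$. Since $\deg f\le t-2$, we have $f=-\sum_{I\ne\emptyset}(-1)^{|I|}f\circ\pi_I$, and the claim follows. □

## B Proof of Lemma 2

Call the residue classes of positions modulo $t$ *columns*. The *state* at $l$ is $(x_l,\dots,x_{l+t-1})$, indexed by column. By (3), step $l$ may always keep the state. It may flip the column of $l$ exactly when the parity sign of the other columns is $\theta_l$.

Since $\theta_{l+t}=-\theta_l$, any one column can be flipped within $2t$ steps, and any state can be reached from any other within $2t^2$ steps. This gives the *splicing property*: valid strings can be joined across any $G/2$ unfixed positions.

(a) Mix the uniform distribution on $Z(\rho)$ with mass $\varepsilon$ at $z$. Its expectation is non-negative on squares. Conditioned on $x_i=1-z_i$, when this is possible, its mean lies in $P$. Conditioned on $x_i=z_i$, its mean is $\bar x(\rho_i)+\varepsilon'(z-\bar x(\rho_i))$ with $\varepsilon'=O(\varepsilon)$. This lies in $N_+^r(K)$ for small $\varepsilon$.

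(b) Let $\sum g_ix_i$ be constant on $Z(\rho)$. We must show that $\theta_jg_j=\theta_{j'}g_{j'}$. Two solutions with the same state at $l$ can exchange their left parts. Hence $\sum_{i<l}g_ix_i$ is a function $\phi_l$ of that state.

Consider the steps within $3t$ of $j$. By splicing, all states and all legal transitions occur there. The transitions that keep the state show that $\phi_{l+1}-\phi_l$ is $g_l$ times the entry in the column of $l$. The flips show that the derivative of $\phi_{l+1}$ in that column vanishes when the other columns have parity sign $\theta_l$.

Each column has steps of both signs, and the functions $\phi_l$ differ by linear functions. So the derivative of $\phi_l$ in any column depends only on the parity of the other columns. Its Fourier expansion is therefore
$$\phi_l=\kappa_j\chi+\text{affine},$$
where $\chi$ is the parity sign of the state and $\kappa_j$ does not depend on $l$. The linear coefficient of the column of $j$ is $2\kappa_j\theta_j$ after step $j$, and $-2\kappa_j\theta_j$ after step $j-t$. Thus $g_j=4\kappa_j\theta_j$, and likewise $g_{j'}=4\kappa_{j'}\theta_{j'}$.

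At least two columns have no fixed variable between $j$ and $j'$. Keep the state constant from $j$ to $j'$, with these two columns arbitrary and all others equal to the common fixed value (or to 0 if there is none). By splicing, all four choices occur in $Z(\rho)$. On them, $\phi_{j'}-\phi_j$ is affine in the two free bits, whereas $\chi$ is not. Hence $\kappa_j=\kappa_{j'}$.

(c) Let $\mathcal A$ be the affine hull of the valid strings on $[i-G,i+G]$ whose $i$th entry is $z_i$. As $t\ge3$, some column contains neither $i$ nor $j$. Its indicator $u$ is a difference of two such strings with constant state, so it is a direction of $\mathcal A$.

Consider a string with $i$th entry $z_i$ that is supported on the column of $j$ and changes at most once along it. Either this string or its sum with $u$ is valid, so it lies in $\mathcal A$.

Let $a$ be the indicator of the column of $j$, and use subscripts to restrict its support. On our interval,
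$$z=\begin{cases}a_{\le j}+a_{\ge j}-a&\text{if }i=j,\\ a_{\le j}-a_{<j}+0&\text{if }i>j,\\ a_{\ge j}-a_{>j}+0&\text{if }i<j.\end{cases}$$
Each line is an affine combination of three strings of the kind just considered. So the restriction of $z$ lies in $\mathcal A$.

Each valid string defining $\mathcal A$ extends to a member of $Z(\rho_i)$ that agrees with $x$ outside $[i-2G,i+2G]$. Hence $z$ differs from an affine combination of points of $Z(\rho_i)$ only at positions $l$ with $G<|l-i|\le2G$. All these positions are quiet for $\rho_i$, and $x_i$ is the only fixed variable between them. Since $1\le t-2$, part (b) shows that each such $e_l$ lies in $V(\rho_i)+\mathbb Re_{i+G+1}$. □
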